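\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist[itemize]{leftmargin=*,itemsep=0.3em}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Fiso}{\mathcal{F}_{\mathtt{ISO}}}
\newcommand{\Flin}{\mathcal{F}_{\mathtt{LIN}}}
\newcommand{\fcv}{f_{\mathtt{CV}}}
\newcommand{\flin}{f_{\mathtt{LIN}}}
\newcommand{\hatf}{\widehat{f}}
\newcommand{\pmin}{p_{\mathtt{min}}}
\newcommand{\pmax}{p_{\mathtt{max}}}
\newcommand{\clip}{\operatorname{clip}}

\title{Learning Evaluator Preferences Without Chaining:\\ A Short Proof for Cross-Validated Isotonic Regression}
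\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluators often score an item on $d$ criteria and then give it an overall score. Kitch and Shah learn the map between the two by cross-validated isotonic regression. Their main theorem says that this estimator (a) competes with linear regression when the map is linear, and (b) learns every monotone map from $N$ samples at rate $N^{-1/d}$, up to logarithms. We give a short, self-contained proof. It rests on one summation by parts and one bound on a finite maximum, and it uses no metric entropy, chaining, symmetrization or localization. The logarithmic factor in (b) drops to $\log N$ in every dimension. We also correct the statement of (b). As printed, its constant depends only on $d$ and on a lower bound for the density of the criteria scores. Read uniformly in the number of score values, this is false for every estimator. Our bound holds for every distribution, with a constant that depends only on $d$ and the maximum of the density.
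\end{abstract}

\section{Introduction}\label{sec:intro}

A referee grades a paper on a few criteria before recommending a decision, and a hotel guest grades the room and the service before rating the stay. The rule that turns such criteria scores into an overall score is called a \textit{preference function}. It is usually safe to assume that this function is monotone, and much less safe to assume that it is linear.

\citet{kitch2026} propose an estimator that lets the data choose between these two assumptions. Their main result, Theorem 5.1, gives one guarantee for linear preferences and one for monotone preferences. Its proof imports an oracle inequality of \citet{vaart2006} and adapts the long analysis of isotonic regression by \citet{han2019}. In this paper we ask: \textit{How little is needed to prove these guarantees from scratch?}

\medskip
\noindent\textbf{Our approach.} The difficulty is to control a sample average uniformly over all bounded monotone functions. Earlier proofs approximate these functions, or their level sets, at many scales. We use a single grid with about $N$ cells. On this grid, an explicit identity writes every monotone function as a non-negative combination of translates of two fixed kernels. The coefficients are increments of the function, so their sum telescopes. It then suffices to bound the largest of $O(N)$ sample averages.

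\medskip
\noindent\textbf{Our contributions:}

\medskip
\underline{\textit{A problem with the printed hypothesis.}} A lower bound on the density of the criteria scores gives no rate that is uniform in the number of score values (Proposition~\ref{prop:lower}). Part (b) therefore cannot be proved in that literal form.

\medskip
\underline{\textit{A short proof of both guarantees.}}
\begin{itemize}
\item \textit{Linear preferences.} We prove part (a) as stated, with an explicit constant.
\item \textit{Monotone preferences.} We prove part (b) for every distribution, with a single logarithm and the optimal power of the maximum density. The printed inequality follows on every fixed grid. It also follows uniformly over grids under the two-sided density bound that the original argument needs (Corollary~\ref{cor:printed}).
\end{itemize}

\section{Related work}\label{sec:related}

Risk bounds for isotonic least squares on a fixed lattice were proved by \citet{chatterjee2018} for two variables and by \citet{han2019} in general, and were sharpened by \citet{pananjady2022}. \citet{han2019} also treat random designs whose density is bounded above and below, and this is the result that Kitch and Shah adapt. The simplest earlier proof that we know for random designs is that of \citet[Theorem 3.6]{han2021}. For the untruncated estimator under the uniform design, it gives $N^{-1/d}\log N$ when $d\ge3$ and $N^{-1/2}\log^2N$ when $d=2$. It reduces the risk to an empirical process indexed by upper and lower sets, and then combines the known bracketing entropy of these sets with a chaining theorem. Like Han, we bound the risk by a supremum that is not localized. We replace the passage to sets, the entropy estimate and the chaining by one identity. The contribution is this simplification, and not the rate.

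The closest argument in spirit comes from total variation denoising. \citet{hutter2016} pair the $\ell_1$ norm of the increments of a signal with the $\ell_\infty$ norm of the noise after the difference operator has been inverted, and they apply this to bi-isotonic matrices. They study a penalized estimator on a fixed grid, and control the inverse through the spectrum of the Laplacian. We use the same pairing, but our inverse is a two-term formula. The formula is not new: it is the unit flow generated by P\'olya's urn, which \citet{levin2010} use to study random walks.

The remaining ingredients are standard, and we prove each in the form we need. The exponential-moment argument for choosing among finitely many functions is of the kind used by \citet{barron1991} and \citet{zhang2006}; see \citet{blanchard2006} for another short treatment of hold-out. The two-point bound follows \citet{chapman1951}. It is known that truncating an isotonic fit solves the bounded problem; see \citet{fang2012} for one variable. Lower bounds from antichains appear in \citet{han2019}. From \citet{kitch2026} we keep the plan for part (a), an oracle inequality plus a $1/N$ lower bound, and the device of spreading each grid point over a small cube.

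\section{Model overview}\label{sec:model}

There are $d\ge2$ criteria, each with $m\ge2$ possible scores, so the criteria scores lie in $\calX=[m]^d$. A function is \textit{isotonic} if it is non-decreasing in each coordinate. Let $\Fiso$ be the set of isotonic functions $\calX\to[0,1]$, and let $\Flin$ be the set of its affine members. We write $\Fiso(\R)$ and $\Flin(\R)$ when the range is unrestricted.

The data are $N$ independent copies $(x^{(i)},y^{(i)})$ of a pair $(x,y)$ with
\[
y=f(x)+w,\qquad x\sim P,\qquad w\sim\mathcal N(0,1)\text{ independent of }x,
\]
where $f\in\Fiso$ is unknown. With $\|\cdot\|$ denoting the $L_2(P)$ norm, the risk of an estimator is $R(\hatf,f)=\E\|\hatf-f\|^2$. We call $m^dP(x)$ the \textit{density} of $P$, and denote its maximum by
\[
\kappa=m^d\max_{x\in\calX}P(x)\in[1,m^d].
\]
Logarithms are natural. The constant $C_d$ depends only on $d$ and may change from line to line.

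\section{Problems with assuming only a lower bound on the density}\label{sec:problems}

Let $\gamma_2=9/2$ and $\gamma_d=(d^2+d+1)/2$ for $d\ge3$. Part (b) of the theorem of Kitch and Shah assumes that the density is at least $\pmin>0$. It asserts that their estimator $\fcv$ satisfies
\begin{equation}\label{eq:printed}
\sup_{f\in\Fiso}R(\fcv,f)\le C\,N^{-1/d}\log^{\gamma_d}N,
\end{equation}
with $C$ depending only on $d$ and $\pmin$. We first ask: \textit{Can such a constant be independent of $m$?}

\begin{proposition}\label{prop:lower}
Let $0<\pmin<1$ and $m^{d-1}\ge2dN$. There is a distribution $P$ on $\calX$ with density between $\pmin$ and $dm$ such that every estimator $\hatf$ satisfies
\[
\sup_{f\in\Fiso}R(\hatf,f)\ge\frac{1-\pmin}{8}.
\]
\end{proposition}

The right side of \eqref{eq:printed} tends to zero, so the answer is no whenever $\pmin<1$. The gap in the original argument is in its Appendix B. The theorem of \citet{han2019} needs an upper bound on the density, and $1-\pmin$ is used for this purpose. That bound cannot hold, because the density averages to one over $\calX$. Proposition~\ref{prop:lower} is proved in Appendix~\ref{app:problems}.

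\medskip
\textit{Proof sketch}: Put mass $1-\pmin$ on at least $2N$ mutually incomparable points. Monotonicity does not relate the values of $f$ at these points, and at least half of them are never observed.\qed

\section{The algorithm and theoretical guarantees}\label{sec:guarantees}

\subsection{Overview of the algorithm}

We recall the estimator of \citet{kitch2026}. Let $N$ be a multiple of $4$, and let $\Lambda\subset[0,\infty]$ be a finite set containing $0$ and $\infty$. Independently of the data, split $[N]$ into a training set $S_0$ of size $3N/4$ and a validation set $S_1$ of size $N/4$. Let $\calX_0$ be the set of training inputs, and let $\clip(t)=\max(0,\min(t,1))$.

\medskip
\noindent\textbf{Regularization.} For $\lambda\in\Lambda$, let $(h_\lambda,\ell_\lambda)$ minimize
\[
\frac1{|S_0|}\sum_{i\in S_0}\bigl(h(x^{(i)})-y^{(i)}\bigr)^2+\frac{\lambda}{|\calX_0|}\sum_{z\in\calX_0}\bigl(h(z)-\ell(z)\bigr)^2
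\]
over $h\in\Fiso(\R)$ and $\ell\in\Flin(\R)$, with ties broken using only the training data. Thus $h_0$ is an isotonic least squares fit. The value $\lambda=\infty$ gives the non-negative least squares fit $\flin\in\Flin(\R)$.

\medskip
\noindent\textbf{Post-processing.} Set $\hatf_\infty=\clip(\flin)$. For $\lambda<\infty$, set $\hatf_\lambda=\clip(h_\lambda)$ on $\calX_0$, and elsewhere set
\[
\hatf_\lambda(x)=\frac12\Bigl(\min_{z\in\calX_0:\,z\ge x}\hatf_\lambda(z)+\max_{z\in\calX_0:\,z\le x}\hatf_\lambda(z)\Bigr).
\]
An empty minimum means the largest fitted value, and an empty maximum means the smallest. This formula also holds on $\calX_0$, and both of its terms are non-decreasing in $x$. Hence every $\hatf_\lambda$ belongs to $\Fiso$.

\medskip
\noindent\textbf{Cross-validation.} Let $\lambda^\star$ minimize the squared error of $\hatf_\lambda$ on $S_1$, and put $\fcv=\hatf_{\lambda^\star}$. As in the original theorem, the estimator is not refitted on the full data.

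\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:main}
For every $d,m\ge2$ and every distribution $P$ on $\calX$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\sup_{f\in\Flin}R(\fcv,f)\le292\,\log|\Lambda|\,\sup_{f\in\Flin}R(\flin,f)$.
\item $\displaystyle\sup_{f\in\Fiso}R(\fcv,f)\le C_d\,\kappa^{1-1/d}\,N^{-1/d}\log N$.
\end{enumerate}
\end{theorem}

Part (a) is the statement of Kitch and Shah. Part (b) needs no lower bound on the density, and $C_d$ depends on neither $m$ nor $\Lambda$. The power of $\kappa$ cannot be lowered: with the smallest admissible $m$, Proposition~\ref{prop:lower} gives a risk bounded away from zero while $\kappa\le C_dN^{1/(d-1)}$. The complete proof is in Appendix~\ref{app:main}.

\medskip
\textit{Proof sketch}: For (a), a Gaussian moment generating function shows that validation costs a constant factor plus $O(\log|\Lambda|/N)$. Estimating even a constant function costs order $1/N$, which absorbs the extra term. For (b), $\hatf_0$ fits the training data at least as well as $f$, and $\fcv$ fits the validation data at least as well as $\hatf_0$. Each comparison loses at most a uniform deviation over $\Fiso$. Summation by parts bounds this deviation by a finite maximum.\qed

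\medskip
The next corollary returns to the printed inequality. Its last part uses exactly the printed hypothesis, and by Proposition~\ref{prop:lower} its additive term is unavoidable up to the numerical factor.

\begin{corollary}\label{cor:printed}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $P$, inequality \eqref{eq:printed} holds with $C=C_dm^{d-1}$. It holds with $C=C_d$ once $\log^{\gamma_d-1}N\ge m^{d-1}$.
\item If the density is at most $\pmax$, then \eqref{eq:printed} holds for all $m$ and $N$ with $C=C_d\,\pmax^{1-1/d}$.
\item If the density is at least $\pmin$, then $\sup_{f\in\Fiso}R(\fcv,f)\le C_dN^{-1/d}\log N+24(1-\pmin)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

Both guarantees for the estimator of Kitch and Shah follow from a bound on a finite maximum, once monotone functions are written in terms of their increments. The proof also shows that the constant in the monotone case is controlled by the largest value of the density. We leave two questions open.
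\begin{itemize}
\item \textit{Refitting.} In practice the selected model is fitted again on all of the data. Do both guarantees survive this step?
\item \textit{Two criteria.} Is any logarithmic factor needed in part (b) when $d=2$?
\end{itemize}

\appendix
\bigskip
\noindent\textbf{\Large Appendices}

\section{Supplementary material for Section \ref{sec:problems}}\label{app:problems}

\subsection{Proof of Proposition \ref{prop:lower}}

The sum $x_1+\dots+x_d$ takes at most $dm$ values on $\calX$. Hence some level set $A=\{x:\sum_jx_j=s\}$ has $|A|\ge m^{d-1}/d\ge2N$. Let
\[
P=\pmin\,\mathrm{Unif}(\calX)+(1-\pmin)\,\mathrm{Unif}(A).
\]
Then $\pmin/m^d\le P(x)\le1/|A|$ for all $x$, which gives the bounds on the density.

Draw $f$ at random: it is $0$ where $\sum_jx_j<s$, it is $1$ where $\sum_jx_j>s$, and its values on $A$ are independent fair bits. Every such $f$ is isotonic. A given $a\in A$ is absent from the sample with probability at least $1-N/|A|\ge1/2$. On that event $f(a)$ is a fair bit independent of the data, so $\hatf(a)$ has mean squared error at least $1/4$. The risk averaged over $f$ is therefore at least $P(A)/8\ge(1-\pmin)/8$.\qed

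\section{Supplementary material for Section \ref{sec:guarantees}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We write $\E_n$ for the average over $n$ independent copies of an observation. Both parts use the following fact. If $\varphi_1,\dots,\varphi_M$ are integrable functions of an observation and $\E e^{\varphi_k}\le e^{c_k}$ for each $k$, then
\begin{equation}\label{eq:max}
\E\max_{k\le M}\,(\E_n\varphi_k-c_k)\le\frac{\log M}{n}.
\end{equation}
Indeed, by Jensen's inequality, the exponential of $n$ times the left side is at most $\sum_k(\E e^{\varphi_k-c_k})^n\le M$.

\subsubsection{Proof of Theorem \ref{thm:main} (a)}

Let $\rho=\sup_{f\in\Flin}R(\flin,f)$, which we may assume is finite.

\medskip
\textbf{The cost of validation.} Fix $f\in\Flin$, condition on the training data, and let $\E_n$ average over the $n=N/4$ validation points. Put $r_\lambda=\hatf_\lambda-f$, so that $|r_\lambda|\le1$, and let
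\[
\varphi_\lambda=\tfrac14\bigl[(y-f(x))^2-(y-\hatf_\lambda(x))^2\bigr]=\tfrac12wr_\lambda(x)-\tfrac14r_\lambda(x)^2.
\]
Then $\E[e^{\varphi_\lambda}\mid x]=e^{-r_\lambda(x)^2/8}\le1-r_\lambda(x)^2/9$, using $e^{-t}\le1/(1+t)$. So \eqref{eq:max} applies with $c_\lambda=-\|r_\lambda\|^2/9$, and gives
\[
\E\bigl[\E_n\varphi_{\lambda^\star}+\tfrac19\|r_{\lambda^\star}\|^2\bigr]\le\frac{\log|\Lambda|}{n}.
\]
By the choice of $\lambda^\star$ we have $\E_n\varphi_{\lambda^\star}\ge\E_n\varphi_\infty$, and the latter has mean $-\|r_\infty\|^2/4$. Truncation gives $\|r_\infty\|\le\|\flin-f\|$. Averaging over the training data, we obtain
\begin{equation}\label{eq:oracle}
R(\fcv,f)\le\frac94\rho+\frac{36\log|\Lambda|}{N}.
\end{equation}

\textbf{The cost of estimating a constant.} Let $T=\sum_xP(x)\flin(x)$ and $\delta=N^{-1/2}$. For $\theta\in\{0,\delta\}$, let $\E^\theta$ denote expectation when $f\equiv\theta$. Both constants lie in $\Flin$, so $\E^\theta(T-\theta)^2\le\rho$ by Jensen's inequality. The likelihood ratio $W=\exp(\delta\sum_iy^{(i)}-1/2)$ satisfies $\E^0W^2=e$. By Cauchy--Schwarz,
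\[
\delta=\E^0[TW]-\E^\delta[T-\delta]\le(\sqrt e+1)\sqrt\rho .
\]
Hence $1/N\le8\rho$. As $|\Lambda|\ge2$, the right side of \eqref{eq:oracle} is at most $(9/4+288\log|\Lambda|)\rho\le292\rho\log|\Lambda|$.\qed

\subsubsection{Proof of Theorem \ref{thm:main} (b)}

We use the following lemma, whose proof comes at the end of this subsection.

\begin{lemma}\label{lem:dev}
Let an observation consist of $x\sim P$, a standard normal $w$ independent of $x$, and any random variable $\xi$ with $|\xi|\le1+|w|$. Then
\[
\E\sup_{g\in\Fiso}(\E_n-\E)[\xi g(x)]\le\varepsilon_n:=C_d\,\kappa^{1-1/d}n^{-1/d}\log(2\kappa n).
\]
\end{lemma}

\textbf{The truncated fit has no more training error than $f$.} Let $q=h_0-\clip(h_0)$. The map $t\mapsto t-\clip(t)$ is non-decreasing, so $q+f$ is isotonic. On the training inputs $h_0=q+\hatf_0$, and this fit is at least as good as $q+f$. With $\E_n$ the training average, this reads $\E_n(y-q-\hatf_0)^2\le\E_n(y-q-f)^2$, or equivalently
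\[
\E_n(y-\hatf_0)^2-\E_n(y-f)^2\le2\,\E_n\bigl[q\,(f-\hatf_0)\bigr].
\]
The right side is at most $0$, because $\hatf_0=1$ at training inputs with $q>0$, and $\hatf_0=0$ at those with $q<0$.

\medskip
\textbf{From sample error to risk.} For any sample of size $n$, let
\[
D=\sup_{g\in\Fiso}(\E-\E_n)\bigl[g(x)^2-2yg(x)\bigr].
\]
If $g\in\Fiso$ then $g^2\in\Fiso$, so Lemma~\ref{lem:dev} with $\xi=-1$ and with $\xi=y$ gives $\E D\le3\varepsilon_n$. Suppose that a data-dependent $\widehat g\in\Fiso$ has no more squared error on this sample than a fixed $g_0\in\Fiso$. Since $\E[g^2-2yg]=\|g-f\|^2-\|f\|^2$ for each fixed $g$, we have $\|\widehat g-f\|^2-\|f\|^2\le\E_n[g_0^2-2yg_0]+D$. Taking expectations,
\[
\E\|\widehat g-f\|^2\le\|g_0-f\|^2+3\varepsilon_n.
\]
Apply this on $S_0$ with $(\widehat g,g_0)=(\hatf_0,f)$. Then apply it on $S_1$, conditionally on the training data, with $(\widehat g,g_0)=(\fcv,\hatf_0)$. Together these give
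\begin{equation}\label{eq:final}
R(\fcv,f)\le3\varepsilon_{3N/4}+3\varepsilon_{N/4}.
\end{equation}
This proves (b) when $\kappa\le N$. When $\kappa>N$, (b) holds because $R(\fcv,f)\le1\le\kappa^{1-1/d}N^{-1/d}\log N$.\qed

\medskip
It remains to prove Lemma~\ref{lem:dev}. The key is the following identity, in which $e_1,e_2$ are the first two standard basis vectors of $\Z^d$.

\begin{lemma}\label{lem:parts}
For each integer $L\ge1$ there are functions $\psi_{j,v}:[L]^d\to[0,1]$, indexed by $j\in\{1,2\}$ and $v\in[L]^d$, with $\sum_u\psi_{j,v}(u)^2\le H:=1+\log(2L)$ and the following property. Every $G:\Z^d\to\R$ that vanishes outside $[L]^d$ satisfies
\[
G(u)=\sum_{j=1}^2\sum_{v\in[L]^d}\bigl(G(v)-G(v-e_j)\bigr)\psi_{j,v}(u)\qquad\text{for all }u\in[L]^d.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:parts}]
Let $Q=\{t\in\Z^d:t_1,t_2\ge0\text{ and }t_i=0\text{ for }i>2\}$. For $t\in Q$ write $r=t_1+t_2$, and set
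\[
k_j(t)=\frac{t_j+1}{(r+1)(r+2)},\qquad j=1,2.
\]
Set $k_j=0$ outside $Q$. For $t\in Q$ we have $\sum_jk_j(t)=\frac1{r+1}$. If also $t\ne0$, then $\sum_jk_j(t-e_j)=\frac{t_1+t_2}{r(r+1)}=\frac1{r+1}$. Hence
\[
\sum_{j=1}^2\bigl(k_j(t)-k_j(t-e_j)\bigr)=\mathbf 1\{t=0\}\qquad\text{for all }t\in\Z^d.
\]
Multiplying by $G(u-t)$ and summing over $t$ gives $G(u)=\sum_j\sum_{v\in\Z^d}(G(v)-G(v-e_j))k_j(u-v)$. A term can be non-zero only if $(1,\dots,1)\le v\le u$. So the identity holds with $\psi_{j,v}(u)=k_j(u-v)$. Finally, $Q$ has $r+1$ points with a given $r$, and $k_j\le1/(r+1)$ at each of them. Thus $\sum_u\psi_{j,v}(u)^2\le\sum_{r=0}^{2L-2}1/(r+1)\le H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
\textbf{Pass to one grid.} Let $L=\lceil(\kappa n)^{1/d}\rceil$. Using fresh randomness, add to each observation a point $z$ drawn uniformly from the cube $\prod_i\bigl(\frac{x_i-1}m,\frac{x_i}m\bigr]$, and let $u=\lceil Lz\rceil\in[L]^d$. Ceilings are taken coordinate-wise, so $x=\lceil mz\rceil$. The point $z$ has Lebesgue density at most $\kappa$. Hence $u$ takes each value with probability at most $\kappa/L^d$, and it is independent of $w$.

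Given $g\in\Fiso$, let $G(v)=g(\lceil mv/L\rceil)$ on $[L]^d$ and $G=0$ elsewhere. With $e_0=(1,\dots,1)$, define
\[
a_{j,v}=G(v)-G(v-e_j)\ge0,\qquad j\in\{0,1,2\},\ v\in[L]^d.
\]
These increments telescope: $\sum_va_{j,v}\le L^{d-1}$ for $j=1,2$, and $\sum_va_{0,v}\le L^d-(L-1)^d\le dL^{d-1}$. Monotonicity also gives $G(u-e_0)\le g(x)\le G(u)$, so $|g(x)-G(u)|\le a_{0,u}$.

\medskip
\textbf{Reduce to a finite maximum.} Let $\psi_{0,v}(u)=\mathbf 1\{u=v\}$, and define
\[
\varphi_{0,v}=|\xi|\,\psi_{0,v}(u),\qquad\varphi_{j,v}=\xi\,\psi_{j,v}(u)\quad(j=1,2),\qquad Z=\max\Bigl(0,\ \max_{j,v}\,(\E_n-\E)\varphi_{j,v}\Bigr).
\]
None of these depends on $g$. By Lemma~\ref{lem:parts}, $\xi G(u)+|\xi|a_{0,u}=\sum_{j,v}a_{j,v}\varphi_{j,v}$. Therefore
\begin{align}
(\E_n-\E)[\xi g(x)]&\le\E_n\bigl[\xi G(u)+|\xi|a_{0,u}\bigr]-\E\bigl[\xi G(u)-|\xi|a_{0,u}\bigr]\notag\\
&=\sum_{j,v}a_{j,v}\,(\E_n-\E)\varphi_{j,v}+2\,\E\bigl[|\xi|a_{0,u}\bigr]\notag\\
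&\le(d+2)L^{d-1}Z+\frac{4d\kappa}{L},\label{eq:reduce}
\end{align}
where the last step uses the telescoping bounds and $\E(1+|w|)\le2$.

\medskip
\textbf{Bound the maximum.} Each $\varphi=\varphi_{j,v}$ satisfies $|\varphi|=|\xi|\psi(u)$, where $0\le\psi\le1$ and $\sum_u\psi(u)^2\le H$. The exponential series gives $e^\varphi\le1+\varphi+\psi(u)^2e^{|\xi|}$. Since $\E e^{1+|w|}\le2e^{3/2}<9$, we get $\E e^\varphi\le\exp(\E\varphi+9\kappa H/L^d)$. Applying \eqref{eq:max} to these $3L^d$ functions and the zero function,
\[
\E Z\le\frac{9\kappa H}{L^d}+\frac{\log(3L^d+1)}{n}.
\]
Now $\kappa n\le L^d\le2^d\kappa n$. So the right side of \eqref{eq:reduce}, which is the same for all $g$, has mean at most $C_d\,\kappa\log(2L)/L$. This is at most $\varepsilon_n$ after enlarging $C_d$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:printed}}

Parts (i) and (ii) follow from Theorem~\ref{thm:main} (b), using $\kappa\le m^d$ and $\kappa\le\pmax$ respectively, together with $\log N\ge1$.

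For (iii), write $P=\pmin\,\mathrm{Unif}(\calX)+(1-\pmin)P'$ for a distribution $P'$. Draw $B\sim\mathrm{Bernoulli}(\pmin)$, $x'\sim\mathrm{Unif}(\calX)$, $x''\sim P'$ and $w$ independently. Let $x=x'$ if $B=1$, and $x=x''$ otherwise. Then
\[
\xi g(x)=B\xi\,g(x')+(1-B)\,\xi g(x).
\]
Lemma~\ref{lem:dev} applies to the first term with $\kappa=1$. The second term adds at most $2\,\E[(1-B)|\xi|]\le4(1-\pmin)$ to the expected supremum. So \eqref{eq:final} holds with $\varepsilon_n$ replaced by $C_dn^{-1/d}\log(2n)+4(1-\pmin)$, which gives (iii).\qed

\end{document}
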